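# Robust PCA with Side Information: When the Values of the Errors Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Row and column features of dimension $d$ reduce an $n\times n$ matrix of rank $r$ to $O(rd)$ parameters, so they should allow recovery from far fewer than $n$ corrupted entries. We ask whether efficient algorithms can realize this gain without any incoherence condition. The answer depends on the values of the errors, which existing guarantees leave arbitrary.

In the standard model, errors occur at random locations but their values may depend on the location. We show that exact features can then be computationally worthless. For every constant error rate we construct instances of constant rank with $d=n^{2/3+\eta}$ on which low-degree polynomials, given $o(n)$ entries, cannot tell the true features from Gaussian noise. Statistical query algorithms of the corresponding precision cannot predict signs better than chance.

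If the errors instead follow one unknown distribution, we give a polynomial-time algorithm for arbitrary features. It recovers 99% of the rows and columns to accuracy $\delta$ from $d\cdot\mathrm{poly}(r,\log(n/\delta))$ entries. It tolerates any fixed error rate below $1/2$, or below $1$ for symmetric errors.

## 1. Introduction

Robust PCA seeks a low rank matrix $L_0\in\mathbb R^{n\times n}$ from entries of

$$R=L_0+S_0,$$

where $S_0$ contains gross errors (Candès et al., 2011). Chiang et al. (2016) added side information: $L_0=XH_0Y^T$ for known $X,Y\in\mathbb R^{n\times d}$. They asked how much such features help. They also cautioned that the benefits known for matrix completion need not carry over, because corruption is harder than erasure.

A sharp test is whether features permit recovery from $o(n)$ random entries. Most rows are then never observed, so methods without features must fail, whereas exhaustive search with features needs only $O(rd)$ entries. Efficient methods are known to approach this count when the unknown matrix is incoherent. We drop incoherence and ask for most of the matrix. Our contributions are as follows.

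- We prove that error values which depend on their location can remove the entire benefit of exact features, in two standard restricted models of computation. The requirement rises from $O(d)$ entries to $d^{3/2-o(1)}$, even at constant rank and an arbitrarily small constant error rate.
- We prove that identically distributed errors cannot do this. Nearly $d$ entries suffice in polynomial time, for all features and all matrices of constant rank.
- For integer matrices and features in general position, the algorithm recovers every entry exactly.

In particular, our hard instances become easy when their own error values are reassigned to random locations.

**Connection to prior work.** Guarantees for robust PCA with features assume incoherence (Chiang et al., 2016;[^1] Niranjan et al., 2017; Xue et al., 2018). So do the completion results that use nearly $d$ entries (Xu et al., 2013; Ledent et al., 2023; Yang & Ma, 2026). Zilber & Nadler (2022) drop incoherence of the target but use order $d^2$ entries. Kelner et al. (2023) complete 99% of the rows and columns of any low rank matrix from $n^{1+o(1)}r$ entries, without features or gross errors. We adopt their goal and their strategy of discarding rows between refinements.

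Chen (2015) derived a lower bound for robust PCA from planted clique. There the hidden part is a vanishing fraction of the matrix, while here almost every entry is hidden. Linear regression tolerates location-dependent errors for general designs in polynomial time (Diakonikolas et al., 2021), and oblivious errors at rates near one for well-spread designs (d'Orsi et al., 2021).

Our lower bound combines hidden directions (Diakonikolas et al., 2017), planted sparse vectors (Mao & Wein, 2021) and quiet planting (Krzakala & Zdeborová, 2009). Label noise was used to match moments by Diakonikolas & Kane (2022). Our algorithm borrows outlier removal from Dunagan & Vempala (2004) and spectral filtering from robust statistics (Diakonikolas et al., 2016; Dong et al., 2019).

[^1]: We do not use their Theorem 1, which fails as printed. Let $X=Y$ hold the normalized indicators of $d=n^{0.6}$ equal blocks, and let $H_0=e_1e_1^T$, $S_0=0$. The hypotheses hold with $\mu_0=d^2$ and $\mu_1=1$, but $n^{-1/2}\|L_0\|_1=n^{-0.1}<\|H_0\|_*$, so $H_0$ is not optimal.

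**Organization of the paper.** Section 2 defines the models, and Section 3 gives the results and the algorithm. Section 4 presents the construction and the main lemmas. Section 5 concludes, and the Appendix completes all proofs.

## 2. Problem Setup

### 2.1. Robust PCA from Few Entries

We are given $X,Y\in\mathbb R^{n\times d}$, with rows $x_i,y_j$ and $d\le n$. We receive $m$ independent observations $(i,j,R_{ij})$ with $(i,j)$ uniform on $[n]^2$. Each observation draws its own error. When $m=o(n)$, no position repeats with probability $1-o(1)$, so this agrees with sampling one corrupted matrix. Running times count real arithmetic operations, with exponentials and singular value decompositions as primitives.

### 2.2. Assumptions

**Feasibility Condition.** We assume only that $L_0=XH_0Y^T$ with $\operatorname{rank}H_0\le r$.

**Location-dependent errors.** An arbitrary matrix $\bar S$ is fixed in advance. The error at $(i,j)$ is $\bar S_{ij}$ with probability $\rho$, and zero otherwise. This is the Bernoulli form of the random support model of Candès et al. and Chiang et al.

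**Location-free errors.** Errors are independent of position and have an unknown law $\nu$ satisfying

$$\nu((0,\infty))\le\tfrac{1-\alpha}{2},\qquad \nu((-\infty,0))\le\tfrac{1-\alpha}{2}. \tag{1}$$

No moments are assumed. Any law with error rate $\rho<1/2$ satisfies (1) with $\alpha=1-2\rho$. A symmetric law satisfies it with $\alpha=1-\rho$.

Location dependence is not a statistical obstacle when $\rho<1/2$. A candidate that differs from $L_0$ on an $\varepsilon$ fraction of entries matches an observation with probability at least $(1-2\rho)\varepsilon$ lower than $L_0$ does. The sets $\{(i,j,b):x_i^THy_j=b\}$ with $\operatorname{rank}H\le r$ have VC dimension $O(rd)$ (Warren, 1968). Maximizing the number of matches therefore succeeds with $O(rd/((1-2\rho)\varepsilon)^2)$ observations.

## 3. Main Results and Algorithm

We state the lower bound for low-degree polynomials (Kunisky et al., 2019) and for statistical queries (Kearns, 1998). A statistical query returns, within a given tolerance, the expectation of a $[-1,1]$-valued function of $(x_i,y_j,R_{ij})$. Tolerance $m^{-1/2}$ corresponds to $m$ samples.

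**Theorem 1 (Main result: Hardness with Location-Dependent Errors).** *Fix $\rho\in(0,1/2)$ and $\eta\in(0,1/4)$. There is a distribution $\mathbb P$ on feasible instances of rank at most $\lceil 8/\rho\rceil^2$, with location-dependent errors of rate $\rho$, for which the following holds as $d\to\infty$. Let $\mathbb Q$ be the same distribution with $X,Y$ replaced by independent standard Gaussian matrices.*

*a. Let $n^{2/3+\eta}\le d\le n$ and $m=o(n)$. Condition on the sampled positions. For all position sets outside an event of probability $o(1)$,*

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}$$

*for every polynomial $F$ in $(X,Y)$ of degree at most $n^{\eta/2}$. The coefficients of $F$ may be arbitrary square-integrable functions of the observed entries.*

*b. Under $\mathbb P$, rows and columns are drawn independently given a hidden parameter $\theta$. Let $P_\theta$ be the law of $(x_i,y_j,R_{ij})$. Suppose an algorithm makes at most $\exp(d^{\eta/3})$ queries to $P_\theta$ with tolerance $d^{-3/4+\eta}$. There is a valid oracle for which, with probability $1-o(1)$, its predictor of $\operatorname{sgn}(L_0)_{ij}$ from $(x_i,y_j)$ has accuracy $1/2+o(1)$.*

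On these instances the errors preserve signs, and the sign matrix has rank one. Thus $O(n)$ entries determine 99% of the signs without features, by propagation through the giant component of the sampling graph. Part a says that the features remain undetectable until they are no longer needed for this task.

Any algorithm that reliably predicted 51% of the signs from $o(n)$ entries would distinguish $\mathbb P$ from $\mathbb Q$. One tests it on a slowly growing number of further entries, whose signs are fair coins under $\mathbb Q$ because they lie in unobserved rows. Part a is therefore evidence against all polynomial-time algorithms, although that extrapolation is conjectural.

**Theorem 2 (Main result: Recovery with Location-Free Errors).** *Let $X,Y$ be arbitrary, let $L_0$ be feasible with $\|L_0\|_F\le n$, and assume (1). For $\varepsilon,\delta\in(0,1/2)$, put $\Lambda=r\log_2(n/\delta)/(\alpha\varepsilon)$. Algorithm 1 uses $d\Lambda^{O(1)}$ observations and $\mathrm{poly}(n,\Lambda)$ time. With probability $1-O(n^{-10})$, its output satisfies*

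$$|\hat L_{ij}-(L_0)_{ij}|\le\delta\qquad(i\in I,\ j\in J)$$

*for some sets $I,J$ of at least $(1-\varepsilon)n$ rows and columns. This remains true if location-dependent errors of rate $\Lambda^{-C}$ are added, for an absolute constant $C$.*

**Corollary 1 (Exact Recovery).** *Assume (1). Suppose $L_0$ is feasible and has integer entries bounded by $N$. Suppose also that every nonzero vector in $\mathrm{col}(X)$ or $\mathrm{col}(Y)$ has more than $\varepsilon n$ nonzero coordinates. With probability $1-O(n^{-10})$, all of $L_0$ can be recovered exactly in polynomial time from $d\cdot\mathrm{poly}(r,1/\alpha,1/\varepsilon,\log(nN))$ observations.*

The support condition holds with $\varepsilon=1/3$ for all features in general position with $d\le n/2$.

To compare the theorems, take an instance from Theorem 1 and read each error value from an independent random position of $\bar S$. The errors are now location-free. The entries of $L_0$ have magnitudes within a factor $O(\sqrt d)$ of each other, so Theorem 2 finds 99% of the signs from $d\,\mathrm{polylog}\,n$ entries.

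### 3.1. The Recovery Algorithm

Append an all-ones column to $X$ and $Y$, and keep the name $d$ for the dimension. Let $\mathcal M$ be the space of matrices $XHY^T$. A scalar added to a matrix is added to every entry.

Indices inside $\mathbb E$ are uniform on $[n]$, and $|P|$ denotes $\#P/n$. Write

$$\|v\|_P^2=\mathbb E[v_i^21_P],\qquad \|A\|_{P,Q}^2=\mathbb E[A_{ij}^21_{P\times Q}].$$

To *whiten* on $P$ is to replace $x_i$ by a linear image $\tilde x_i$ whose coordinates form an orthonormal basis of $\mathrm{col}(X)$ restricted to $P$. Call row $i$ *regular* if $\|\tilde x_i\|^2\le dK$. By Markov's inequality, the irregular rows of $P$ have measure at most $1/K$. The same definitions apply to columns.

Take $K=\Lambda^{C_0}$ for a large absolute constant $C_0$, and set

$$\omega=K^{-3/2},\qquad \gamma=K^{-1/8},\qquad \kappa=\gamma^2/K,\qquad s_0=\omega^{-1/2},$$
$$T=\lceil\log_2(2ns_0/\delta)\rceil,\qquad B=5\cdot2^T,\qquad \lambda=\gamma\omega/B^2,\qquad T'=\lceil\log_2(2B^2/\omega)\rceil.$$

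The symbol $\lesssim$ hides a factor $(\Lambda\log K)^{O(1)}$ whose exponent does not depend on $C_0$. We choose $C_0$ so that every such factor is at most $K^{1/100}$.

> **Algorithm 1: Filter, update, truncate**
>
> $L\leftarrow0$, $\;P,Q\leftarrow[n]$, $\;s\leftarrow s_0$. Repeat $T$ times:
>
> 1. Define $f,\psi,a$ from the current $(L,s,P,Q)$ as in Lemma 3.
> 2. Apply the filter of Lemma 5 to $P$ and to $Q$, $T'+1$ times each.
> 3. Whiten on $P,Q$. Estimate $a$ and $G=\mathbb E[\psi_{ij}\tilde x_i\tilde y_j^T1_{\{i\in P,\,j\in Q\text{ regular}\}}]$. Truncate $\hat G$ to rank $2r+3$, and set $M\leftarrow L+(s/\hat a)\tilde X\hat G\tilde Y^T$.
> 4. Shrink $Q$ by Lemma 4, applied at level $\sqrt K$ to the row space of $M|_{P\times Q}$.
> 5. Let $L\in\mathcal M$ be a best approximation to $M$ on $P\times Q$ of rank at most $r+1$. Set $s\leftarrow s/2$.
>
> Return $L$ plus the median of $O(\alpha^{-2}\log n)$ fresh residuals $R_{ij}-L_{ij}$ from $P\times Q$.

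Every estimate uses fresh observations.

## 4. The Sketch of Proof

### 4.1. Construction of Hard Instances

Put $k=\lceil8/\rho\rceil$, $p=\lfloor d/k^2\rfloor$, $q=p^{-1/4}$ and $\Gamma=k/q$. We take $d$ large enough that $q\le1/4$. Treat rows and columns as vertices of a bipartite graph.

**The matrix.** Each vertex $v$ independently receives three variables:

- an amplitude $\xi_v$, uniform on $[-2,-1]\cup[1,2]$;
- an independent class $c_v$, uniform on $[k]$;
- a target $o_v\in[k]\cup\{\varnothing\}$, independent of the class, with

$$\Pr(o_v=b\mid\xi_v)=\frac{\Gamma/\xi_v^2-1}{\Gamma^2-1}\le\frac qk\qquad(b\in[k]).$$

Call $\sigma_v=(c_v,o_v)$ the state of $v$, and let $\pi_v$ be its law given $|\xi_v|$. For $(a,b)\in[k]^2$, define

$$U_{i,(a,b)}=\sqrt q\,\xi_i1_{\{c_i=a\}}\Gamma^{1\{o_i=b\}},\qquad V_{j,(a,b)}=\sqrt q\,\xi_j1_{\{c_j=b\}}\Gamma^{1\{o_j=a\}}.$$

By the choice of target probabilities, each of these has second moment exactly one given the amplitudes. Set $L_0=UV^T$, so that

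$$(L_0)_{ij}=q\,\xi_i\xi_j\Gamma^{t^*_{ij}},\qquad t^*_{ij}=1_{\{o_i=c_j\}}+1_{\{o_j=c_i\}}.$$

**The features.** Each column $e$ of $U$ gets its own block of $p$ features and an independent uniform unit vector $u_e\in\mathbb R^p$. In that block, row $i$ has features

$$U_{ie}u_e+(I-u_eu_e^T)g_{ie},\qquad g_{ie}\sim N(0,I_p)\text{ independent}.$$

Construct $Y$ from $V$ in the same way, and fill leftover columns with independent Gaussians. The parameter $\theta$ lists the $2k^2$ unit vectors. Block $e$ maps $u_e$ to column $e$ of $U$, so the instance is feasible.

**The errors.** Fix the amplitudes and an entry $(i,j)$. For $t\in\{1,2\}$, let $\iota_t(\sigma_i,\sigma_j)=1_{\{t^*_{ij}=t\}}$. Let $\iota'_t(\sigma_i)$ and $\iota''_t(\sigma_j)$ be its averages over the other state. Both are at most $1/k+q/k\le2/k$.

Independently for each entry, draw a false type with

$$\Pr(\tilde t_{ij}=t\mid\sigma_i,\sigma_j)=\frac{1-\rho}{\rho}\Big(\frac4k-\iota'_t(\sigma_i)-\iota''_t(\sigma_j)\Big)\qquad(t=1,2). \tag{2}$$

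These numbers are nonnegative and sum to at most $8/(k\rho)\le1$. Give the remaining mass to $t=0$. Define $\bar S$ by $(L_0+\bar S)_{ij}=q\xi_i\xi_j\Gamma^{\tilde t_{ij}}$. It is drawn before the error support and the sampled positions.

The *observed type* is $\tilde t_{ij}$ if the entry is corrupted, and $t^*_{ij}$ otherwise.

### 4.2. Hiding the Features

Rule (2) adds large entries exactly where the clean matrix has too few. Observed types then reveal nothing about the state of any single vertex.

**Lemma 1 (Balance).** *Suppose the observed positions form a tree. Given the amplitudes and observed types, each $\sigma_v$ has law $\pi_v$. Each pair of distinct vertices has joint density at most $k$ with respect to $\pi_v\otimes\pi_{v'}$.*

Let $\mathsf h_l$ be the orthonormal Hermite polynomials, and $\mathsf h_{\mathbf l}$ their products. For a set of vertices, let $\zeta$ list their entries of $U,V$, and let $\mathcal O$ list the observations among them. Define

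$$c_{\mathbf l}=\mathbb E\big(\mathbb E[\mathsf h_{\mathbf l}(\zeta)\mid\mathcal O]\big)^2.$$

Below, $C_\rho$ and $c_\rho$ denote positive constants depending only on $\rho$.

**Lemma 2 (Moment Bound).** *For a tree with $w\ge1$ vertices and $0\le\tau\le q/(18wk^4)$,*

$$\sum_{\mathbf l\ne0}\tau^{|\mathbf l|}c_{\mathbf l}\le C_\rho w^6(\tau^2q^2+\tau^4q^{-2}).$$

Independent hidden directions have overlap about $\tau=p^{-1/2}$. With $q=p^{-1/4}$, both terms are then $p^{-3/2}$. Section 6.4 derives Theorem 1 from this bound.

### 4.3. Measuring the Residual through the Noise

We turn to Theorem 2. Write $\ell(z)=\min(z^2,1)$. A round starts with sets $P_0,Q_0$ of measure at least $1/2$, and with $L\in\mathcal M$ of rank at most $r+1$. We maintain that for some unknown scalar $b$, the matrix $E=(L_0+b-L)/s$ satisfies

$$\mathbb E[\ell(E_{ij})1_{P_0\times Q_0}]\le\omega,\qquad |b|,\ \|L\|_{P_0,Q_0}\le2(s_0-s). \tag{3}$$

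This holds initially with $b=0$. It implies $\|E\|_{P_0,Q_0}\le B$.

Let $\phi(z)=e^{-z^2/2}$ and $Z=(S-S')/s$, with $S,S'$ independent of law $\nu$. Put

$$h(z)=\mathbb E\phi(Z)-\mathbb E\phi(z+Z),\qquad a=h''(0).$$

Call a matrix *observable* if we can draw a uniform $(i,j)$ together with an unbiased estimate of that entry, of size $\lesssim1$, using $O(1)$ observations in expectation.

**Lemma 3 (Observable Statistics).** *We have $1\lesssim a\le1$, $|h'|\le1$ and $|h'(z)-az|\le\min(|z|^3,2|z|)$. Under (3), $a$ can be estimated to error $\lesssim\omega$. There are also observable matrices $f,\psi$, zero outside $P_0\times Q_0$, and a scalar $|\beta|\le2\sqrt\omega$, such that*

$$f\ge\ell(E)\text{ on }P_0\times Q_0,\qquad \mathbb Ef_{ij}\lesssim\omega,\qquad \|\psi-h'(E)+a\beta\|_{P_0,Q_0}\le12\omega.$$

### 4.4. Proving Progress in One Round

**Lemma 4 (Trimming).** *Given a space $\mathcal V$ of functions on $Q$ and a level $K'\ge1$, one can compute $J\subseteq Q$ with $|Q\setminus J|\le\dim\mathcal V\cdot\ln(2/\lambda)/K'$ such that*

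$$v_j^2\le K'(\|v\|_J^2+\lambda\|v\|_Q^2)\qquad(v\in\mathcal V,\ j\in J).$$

**Lemma 5 (Filtering).** *Let $\bar f_i=\mathbb E_jf_{ij}$. Given $P\subseteq P_0$, one can find $P'\subseteq P$ with $|P\setminus P'|\lesssim K^{-1/4}$ such that*

$$\mathbb E[\bar f_iu_i^21_{P'}]\le\kappa\|u\|_P^2\qquad(u\in\mathrm{col}(X)).$$

*The same holds for columns.*

**Lemma 6 (Contraction).** *Under (3), a round deletes measure $\lesssim K^{-1/4}$. Let $L',P,Q'$ be its output. There are a scalar $b'$ and sets $I\subseteq P$, $J\subseteq Q'$, each omitting measure $\lesssim1/K$, such that*

$$\|L_0+b'-L'\|_{P,J}^2+\|L_0+b'-L'\|_{I,Q'}^2\lesssim\gamma\omega s^2. \tag{4}$$

*Moreover, (3) holds for the output at scale $s/2$.*

These statements assume that all estimates succeed. Section 6.1 shows that $dK^{O(1)}$ observations ensure this with probability $1-O(n^{-10})$.

*Proof of Theorem 2.* Apply Lemma 6 for $T\lesssim1$ rounds. The deleted sets and the final omitted sets have total measure $\lesssim K^{-1/4}$, hence at most $\varepsilon$.

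At the end, $s\le\delta/(2n)$. An entry of a matrix is at most $n$ times its normalized norm. Thus (4) gives $|L_0+b-L|\le\delta/2$ on $(P\times J)\cup(I\times Q)$. The rest of $P\times Q$ has measure $\lesssim K^{-2}$.

By (1), a fresh residual exceeds $-b+\delta/2$ with probability at most $1/2-\alpha/4$. The same bound holds for falling below $-b-\delta/2$. Hoeffding's inequality puts the median within $\delta/2$ of $-b$. The output therefore has error at most $\delta$ on $(P\times J)\cup(I\times Q)$. ∎

### 4.5. Discussions

Both theorems concern the same obstacle. A few rows can carry nearly all the energy of a direction in feature space. They then prevent linear statistics from seeing what that direction does on the other rows.

Such rows produce an excess of large residuals. Location-free errors add a common baseline, which Lemma 3 subtracts, and Lemma 5 then removes the rows through their features, including rows never observed. Location-dependent errors can cancel the excess exactly, as in (2).

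Low-degree and statistical query bounds do not cover every polynomial-time algorithm. For example, lattice reduction finds planted vectors with discrete values (Zadik et al., 2022). We use continuous amplitudes to avoid the structure that this attack exploits, but we do not prove hardness outside the two stated models.

## 5. Conclusions

Without incoherence, the computational value of side information depends on how the errors get their values. Nearly $d$ entries suffice under any law satisfying (1). Under the usual arbitrary-value model, low-degree and statistical query methods can require $d^{3/2-o(1)}$. We do not know whether $3/2$ is the worst-case exponent. The polynomial in Theorem 2 is large and has not been optimized.

## 6. Appendix

### 6.1. Preliminaries

**Hermite polynomials.** The three-term recurrence gives $|\mathsf h_l(x)|\le(1+|x|)^l$. Also $|\mathsf h_l(x)|\le e^{x^2/4}$ (Indritz, 1961).

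Let $\varrho$ be the inner product of two independent uniform unit vectors in $\mathbb R^p$. Its odd moments vanish, and $\mathbb E\varrho^l\le(l/p)^{l/2}$. It satisfies $\Pr(|\varrho|>y)\le2e^{-py^2/2}$, and its density is at most $\sqrt p(1-y^2)^{(p-3)/2}$.

For $x=zu+(I-uu^T)g$, we have $\mathbb E_ge^{\langle y,x\rangle-\|y\|^2/2}=e^{z\langle y,u\rangle-\langle y,u\rangle^2/2}$. Comparing coefficients gives, for a multi-index $A$ of degree $l$,

$$\mathbb E_g\mathsf h_A(x)=\sqrt{l!/A!}\;u^A\mathsf h_l(z).$$

Moreover, $\sum_{|A|=l}(l!/A!)u^Au'^A=\langle u,u'\rangle^l$. Since $\theta$ is independent of $(\zeta,\mathcal O)$, it follows that

$$\sum_{A\sim\mathbf l}\mathbb E\big(\mathbb E[\mathsf h_A(X,Y)\mid\mathcal O]\big)^2=c_{\mathbf l}\,\mathbb E\prod_e\varrho_e^{|\mathbf l|_e}. \tag{5}$$

Here $A\sim\mathbf l$ means that $\mathbf l$ lists the degrees of $A$ in each vertex and block. The number $|\mathbf l|_e$ is the total degree in block $e$, and the $\varrho_e$ are $2k^2$ independent overlaps. Indices involving leftover Gaussian columns contribute zero.

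**Estimation.** We use matrix Bernstein (Tropp, 2012). Suppose $N$ i.i.d. centered matrices of size at most $d\times d$ have norm at most $b_0$, and both second-moment matrices have norm at most $v_0$. Their mean has norm above $y$ with probability at most $2d\exp(-Ny^2/(2v_0+2b_0y/3))$.

Let $\chi$ be the estimate attached to an observable matrix. We average $\chi\tilde x_i\tilde x_i^T$, $\chi\tilde y_j\tilde y_j^T$ or $\chi\tilde x_i\tilde y_j^T$, restricted to regular indices in the whitening sets. In each case $b_0,v_0\lesssim dK$. All other estimates are bounded scalar averages. There are $\lesssim1$ estimates in total, so $dK^{O(1)}$ observations make all of them accurate to $K^{-3}/2$ with probability $1-O(n^{-10})$.

Additional location-dependent errors of rate $K^{-4}$ change each conditional mean $\mathbb E[\chi\mid i,j]$ by $\lesssim K^{-4}$. By Cauchy–Schwarz, they change each matrix mean by $\lesssim K^{-4}$ in operator norm. All estimates thus remain accurate to $K^{-3}$, which is all we use. The median step has ample slack for these errors.

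### 6.2. Proof of Lemma 1

By (2), the observed type equals $t\in\{1,2\}$ with conditional probability

$$\mathsf p(t\mid\sigma_i,\sigma_j)=(1-\rho)(\iota_t-\iota'_t-\iota''_t+4/k).$$

Averaging over either state gives the same constant, $\mathsf p(t)=(1-\rho)(4/k-\mathbb E\iota_t)\ge1/k$. By complementation, this balance also holds for $t=0$, with $\mathsf p(0)\ge1-8/k\ge1/k$.

For each observed edge, put $W_{ij}=\mathsf p(t\mid\cdot,\cdot)/\mathsf p(t)$ at its observed type. Then $0\le W_{ij}\le k$, and $W_{ij}$ averages to one in either argument. The posterior law of the states is proportional to $\prod_v\pi_v\prod_{ij}W_{ij}$.

Summing over a leaf removes its edge factor. Removing leaves until only $v$ remains shows that the normalizer is one and that $\sigma_v\sim\pi_v$. For two vertices, remove everything off the path between them, bound the first edge factor by $k$, and sum over the interior vertices in order. ∎

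### 6.3. Proof of Lemma 2

By Jensen's inequality, we may condition on more than $\mathcal O$. Reveal all $|\xi_v|$, the observed types, and the sign products on observed edges. The signs are then determined up to one uniform global flip, independent of the states. The states obey Lemma 1. We bound the conditional mean of $\mathsf h_{\mathbf l}(\zeta)$ according to $l=|\mathbf l|$.

*Odd $l$.* The mean is zero, because the flip negates $\zeta$.

*$l=2$, one coordinate.* The mean is zero, because that coordinate still has second moment one.

*$l=2$, two coordinates.* At a single vertex, at most one coordinate carries the factor $\Gamma$. The product is at most $4q$ in magnitude when the target is empty, and at most $4k$ otherwise. Its mean is at most $4q+4kq\le8kq$ in magnitude.

At different vertices, each coordinate has absolute mean at most $4\sqrt q/k$. The pair bound in Lemma 1 gives $16q/k\le8kq$.

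*$l\ge4$.* If all targets are empty, every coordinate is at most $1$ in magnitude. Otherwise, which has conditional probability at most $wq$, every coordinate is at most $2k/\sqrt q$. The absolute mean is at most

$$2^l+wq(3k/\sqrt q)^l\le2wq(3k/\sqrt q)^l.$$

There are at most $(wk^2)^l$ indices of degree $l$. Hence

$$\sum_{\mathbf l\ne0}\tau^{|\mathbf l|}c_{\mathbf l}\le64w^2k^6\tau^2q^2+4w^2q^2\sum_{l\ge4}(9wk^4\tau/q)^l.$$

The geometric ratio is at most $1/2$, which proves the lemma. ∎

### 6.4. Proof of Theorem 1

*Proof of 1a.* The expected number of cycles in the sampling graph, counting repeated edges, is at most $\sum_{l\ge1}(m/n)^{2l}=o(1)$. The expected number of connected sets of $w$ observations is at most

$$\binom mw w^{w-2}(2/n)^{w-1}\le n(2em/n)^w.$$

With probability $1-o(1)$, the graph is therefore a forest whose components have $O(\log n)$ vertices. Fix such a forest, counting isolated vertices as components.

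Let $D=n^{\eta/2}$ and $\tau=\sqrt{D/p}$. Then $\tau/q=O(n^{-1/6})$, so Lemma 2 applies to every component.

Expand $F=\sum_AF_A(\mathcal O)\mathsf h_A(X,Y)$. The observations have the same law under $\mathbb P$ and $\mathbb Q$, and $\sum_{A\ne0}\mathbb EF_A^2\le\operatorname{Var}_{\mathbb Q}F$. Cauchy–Schwarz and (5) give

$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le\operatorname{Var}_{\mathbb Q}F\sum_{1\le|\mathbf l|\le D}\tau^{|\mathbf l|}c_{\mathbf l}.$$

The pairs $(\zeta,\mathcal O)$ of different components are independent, so $c_{\mathbf l}$ factors over components. There are at most $2n$ of them. By Lemma 2, the sum is at most

$$\exp\big(C_\rho n(\log n)^6D^2p^{-3/2}\big)-1=O\big(n^{-\eta/2}(\log n)^6\big).\qquad∎$$

*Proof of 1b.* Let $P_*$ be the law of one triple under $\mathbb Q$. Fix a query $\varphi$, and put $\Delta(\theta)=P_\theta\varphi-P_*\varphi$. Let $t=2\lceil d^{\eta/2}\rceil$. Using the coefficients of a single edge, define

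$$\Phi=\sum_{\mathbf l\ne0}c_{\mathbf l}\prod_e|\varrho_e|^{l_e},\qquad\tau=\max_e|\varrho_e|.$$

We first show that

$$\mathbb E\Phi^t\le(C_\rho t^2p^{-3/2})^t. \tag{6}$$

On the event $\tau\le q/(36k^4)$, this follows from Lemma 2 with $w=2$ and the moment bound for overlaps.

The complementary event has probability at most $4k^2e^{-c_\rho\sqrt p}$. Indritz's inequality gives $c_{\mathbf l}\le e^{C_\rho/q}$, so $\Phi\le e^{C_\rho/q}\prod_e(1-|\varrho_e|)^{-1}$. The density bound gives $\mathbb E(1-|\varrho_e|)^{-2t}\le2\cdot4^t\sqrt p$. By Cauchy–Schwarz, this event contributes at most $\exp(C_\rho tp^{1/4}-c_\rho\sqrt p)$. Since $t=O(p^{1/8})$, that is less than $p^{-3t/2}$. This proves (6).

Consider the signed measure $\mu_t=\mathbb E_\theta(P_\theta-P_*)^{\otimes t}$. Given the $t$ labels, its Hermite coefficients vanish unless the index has positive degree in every factor. The remaining coefficients equal those of $\mathbb E_\theta P_\theta^{\otimes t}$. By (5) for $t$ disjoint edges, their expected squared sum is at most $\mathbb E\Phi^t$.

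The conditional measures have all exponential moments, so they are determined by these coefficients. Thus $\mu_t$ has a density in $L^2(P_*^{\otimes t})$ of squared norm at most $\mathbb E\Phi^t$. Consequently,

$$\mathbb E_\theta\Delta^t=\int\varphi^{\otimes t}d\mu_t\le(C_\rho t\,p^{-3/4})^t.$$

Markov's inequality gives $\Pr_\theta(|\Delta|>d^{-3/4+\eta})\le e^{-t}$ for large $d$.

Run the algorithm with the answers $P_*\varphi$. Its queries and its output predictor $g$ are then independent of $\theta$. Add the query $g(x_i,y_j)\operatorname{sgn}R_{ij}$, whose mean under $P_*$ is zero. By a union bound, all these answers are valid for $P_\theta$ with probability $1-o(1)$. Since $R_{ij}$ and $(L_0)_{ij}$ have the same sign, the accuracy of $g$ is $1/2+o(1)$. ∎

### 6.5. Proof of Lemma 3

Let $g\sim N(0,1)$ and $W(g)=|\mathbb E_Se^{\mathrm igS/s}|^2\in[0,1]$. Since $\phi(z)=\mathbb E\cos(gz)$,

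$$h(z)=\mathbb E[W(g)(1-\cos gz)],\qquad\mathbb EW=\mathbb E\phi(Z)\ge\Pr(Z=0)\ge\alpha^2.$$

For $z\ne0$, the density of $gz$ modulo $2\pi$ is at most $1/(2\pi)+1/(\sqrt{2\pi}|z|)$, by unimodality. So $gz$ lies within $(\alpha^2/4)\min(|z|,1)$ of $2\pi\mathbb Z$ with probability at most $\alpha^2/2$. Using $1-\cos y\ge y^2/5$ on $[-\pi,\pi]$, we obtain

$$a_0\ell(z)\le h(z)\le2\ell(z),\qquad a_0=\alpha^6/160.$$

In particular $a\ge2a_0$. Differentiating the integral gives $|h'|,|h''|\le1$, $|h'''|\le2$ and $|h''(z)-a|\le2\ell(z)$, as well as the stated bound on $h'(z)-az$.

Draw an observation $(i,j)$ and let $z=(R_{ij}-L_{ij})/s$. By rejection sampling, draw two more scaled residuals $z',z''$ from $P_0\times Q_0$. Write $E',E''$ for the entries of $E$ at their positions, so that $\mathbb E\ell(E')\le4\omega$. Given the positions, $z-z'$ has the law of $E_{ij}-E'+Z$, because the shift $b$ cancels.

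For $(i,j)\in P_0\times Q_0$, define $f_{ij}$ and $\psi_{ij}$ as the conditional means of

$$\frac2{a_0}\big[\phi(z'-z'')-\phi(z-z')+36\omega\big]\qquad\text{and}\qquad-\phi'(z-z').$$

Use zero elsewhere. Both matrices are observable, and on $P_0\times Q_0$,

$$\tfrac{a_0}2f_{ij}=\mathbb Eh(E_{ij}-E')-\mathbb Eh(E'-E'')+36\omega.$$

We use $\ell(x+y)\le2\ell(x)+2\ell(y)$. The first expectation lies between $a_0\ell(E_{ij})/2-4\omega$ and $4\ell(E_{ij})+16\omega$. The second lies in $[0,32\omega]$. This proves both claims about $f$.

Next, $\psi_{ij}=\mathbb Eh'(E_{ij}-E')$. Put $\beta=\mathbb E[E'1_{\{|E'|\le1\}}]$, so that $|\beta|\le2\sqrt\omega$. Apply Taylor's theorem when $|E'|\le1$, and $|h'|\le1$ otherwise. This gives

$$|\psi_{ij}-h'(E_{ij})+h''(E_{ij})\beta|\le8\omega.$$

Replacing $h''(E_{ij})$ by $a$ costs at most $4\sqrt\omega\,\ell(E_{ij})$, whose norm is at most $4\omega$.

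Finally, the bounded statistic $-\phi''(z'-z'')$ has mean $\mathbb Eh''(E'-E'')$, which is within $32\omega$ of $a$. ∎

### 6.6. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $\mathbf v_j$ list the values at $j$ of an orthonormal basis of $\mathcal V$. Put $\Sigma_J=\lambda I+\mathbb E[\mathbf v_j\mathbf v_j^T1_J]$. Start with $J=Q$, and repeatedly delete any $j\in J$ with $\mathbf v_j^T\Sigma_J^{-1}\mathbf v_j>K'$.

Each deletion multiplies $\det\Sigma_J$ by at most $e^{-K'/n}$. The determinant stays between $\lambda^{\dim\mathcal V}$ and $2^{\dim\mathcal V}$, which bounds the number of deletions. At termination, Cauchy–Schwarz gives the claimed inequality. ∎

*Proof of Lemma 5.* Whiten on $P$ once, and delete the irregular rows. Let $N=\lfloor\log_2d\rfloor+1$ and $\kappa'=\kappa/(20N)$. For the surviving set $P'$, write

$$A=\mathbb E[\bar f_i\tilde x_i\tilde x_i^T1_{P'}].$$

This matrix is positive semidefinite and decreases under deletions. Start with $\mathcal W$ equal to the whole whitened space. While $D=\dim\mathcal W\ge1$, perform two steps.

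1. Score each row by $\upsilon_i=\|\Pi_{\mathcal W}\tilde x_i\|^2\le dK$. Divide $P'$ into the bin $\upsilon_i<1$ and the bins $2^l\le\upsilon_i<2^{l+1}$, $l\ge0$. Delete bins of measure below $1/K$. On each other bin, estimate the average of $\bar f$ to within $K^{-2}\le\kappa'$, and delete the bin if the estimate exceeds $2\kappa'$.
2. Estimate $A$ to within $\kappa'$ in operator norm, and compress the estimate to $\mathcal W$. Replace $\mathcal W$ by the span of its top $\lfloor D/2\rfloor$ eigenvectors.

After step 1, every surviving bin has average at most $3\kappa'$. Since $\mathbb E[\upsilon_i1_P]=D$, the compression of $A$ to $\mathcal W$ has trace at most $3\kappa'(1+2D)\le9\kappa'D$. Its eigenvalue number $\lfloor D/2\rfloor+1$ is therefore at most $18\kappa'$. On unit vectors of the subspace discarded in step 2, the quadratic form of $A$ is at most $20\kappa'$, and it remains so.

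At the end, the space is an orthogonal sum of at most $N$ discarded subspaces. The triangle inequality for $\|A^{1/2}\cdot\|$ gives $\|A\|\le20N\kappa'=\kappa$, as required.

Irregular rows and small bins have total measure $\lesssim1/K$. Every other deleted bin has average at least $\kappa'$. These bins are disjoint, so their total measure is at most $\mathbb E\bar f/\kappa'\lesssim\omega/\kappa=K^{-1/4}$. ∎

### 6.7. Proof of Lemma 6

**Effect of filtering.** For the analysis only, apply Lemma 4 at level $K$ to the row and column spaces of $E|_{P_0\times Q_0}$. Their dimensions are at most $2r+2$. We obtain $J\subseteq Q_0$ and $I\subseteq P_0$, each omitting measure $\lesssim1/K$. For $i\in P_0$, put

$$z_i=\lambda\|E_{i\cdot}\|_{Q_0}^2,\qquad e_i=\|E_{i\cdot}\|_J^2+z_i.$$

Then $\mathbb E[z_i1_{P_0}]\le\gamma\omega$ and $\mathbb E[e_i1_{P_0}]\le2B^2$. For $j\in J$ we have $E_{ij}^2\le Ke_i$, and hence $\ell(E_{ij})\ge E_{ij}^2/\max(1,Ke_i)$. Averaging over $j$ gives

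$$e_i\le z_i+\bar f_i\max(1,Ke_i). \tag{7}$$

The function $e$ is a nonnegative combination of squares of columns of $E$, all of which lie in $\mathrm{col}(X)$. A filter call $P\to P'$ therefore ensures $\mathbb E[\bar f_ie_i1_{P'}]\le\kappa\mathbb E[e_i1_P]$. By (7),

$$\mathbb E[e_i1_{P'}]\le\gamma\omega+\mathbb E\bar f+\gamma^2\mathbb E[e_i1_P].$$

After $T'$ calls, $\mathbb E[e_i1_P]\lesssim\omega$. When $e_i>\gamma/K$, (7) gives $e_i\le z_i+(K/\gamma)\bar f_ie_i$. So after the last call,

$$\mathbb E[e_i1_P]\lesssim\omega,\qquad\mathbb E[e_i1_{\{e_i>\gamma/K\}}1_P]\lesssim\gamma\omega. \tag{8}$$

This has two consequences. First,

$$\|E\|_{A,J}^2\lesssim\gamma\omega\quad\text{for all }A\subseteq P\text{ with }|A|\lesssim1/K. \tag{9}$$

Second, rows with $e_i\le\gamma/K$ satisfy $E_{ij}^2\le\gamma$ on $J$. Use the cubic bound of Lemma 3 on these rows and the linear bound on the others. With (8), this gives

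$$\|h'(E)-aE\|_{P,J}^2\lesssim\gamma\omega. \tag{10}$$

The transposed statements hold for the filtered column set $Q$. Replace $I,J$ by $I\cap P$ and $J\cap Q$, which preserves (9) and (10).

**The update.** Work on $P\times Q$, and write $A\approx A'$ when $\|A-A'\|_{P,Q}^2\lesssim\gamma\omega$. Put $E^\circ=E1_{I\times J}$. By (8), $\|E^\circ\|_{P,Q}^2\lesssim\omega$. By (9) and its transpose,

$$E1_{P\times J}\approx E^\circ\approx E1_{I\times Q}. \tag{11}$$

The corner $(P\setminus I)\times(Q\setminus J)$ has measure $\lesssim K^{-2}\le\gamma\omega$, and $|h'|\le1$ there. Thus (10), (11) and Lemma 3 give $\psi\approx a(E^\circ-\beta)$. By (9) and $\beta^2\le4\omega$, this remains true after $\psi$ is set to zero on irregular rows and columns.

The left matrix in (11) has all its columns in the restriction of $\mathrm{col}(X)$. The right one has all its rows in the restriction of $\mathrm{col}(Y)$. The orthogonal projection $\Pi$ onto $\mathcal M|_{P\times Q}$ is the product of these two one-sided projections. Hence $\Pi(E^\circ-\beta)\approx E^\circ-\beta$.

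Let $G_0$ be the coefficient matrix of $a\Pi(E^\circ-\beta)$ in the whitened bases. It has rank at most $2r+3$, and $\|G-G_0\|_F^2\lesssim\gamma\omega$. Truncating an estimate of $G$ to that rank at most doubles its operator distance from $G_0$, and leaves a difference of rank $O(r)$. So $\|\hat G-G_0\|_F^2\lesssim\gamma\omega$. Together with the bounds on $a$ and $\hat a$, this yields

$$(M-L)/s\approx E^\circ-\beta.$$

Set $b'=b-s\beta$. By (11),

$$\|L_0+b'-M\|_{P,J}^2+\|L_0+b'-M\|_{I,Q}^2\lesssim\gamma\omega s^2. \tag{12}$$

Also $|b'-b|\le s$ and $\|M-L\|_{P,Q}\le s$.

**The truncation.** Since $\operatorname{rank}M\le3r+4$, step 4 deletes measure $\lesssim K^{-1/2}$. Let $Q'$ be the result. We have $|Q'\setminus J|\sqrt K\le1/2$. By Lemma 4, every $v$ in the row space of $M|_{P\times Q}$ satisfies

$$\|v\|_{Q'}^2\le2\|v\|_{J\cap Q'}^2+\lambda\|v\|_Q^2.$$

Let $\Pi_0$ project $\mathbb R^P$ onto the orthogonal complement of the columns of $L_0+b'$ restricted to $P$. Its kernel has dimension at most $r+1$. Apply the last inequality to the rows of $\Pi_0M$. By optimality of $L'$,

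$$\|M-L'\|_{P,Q'}^2\le\|\Pi_0M\|_{P,Q'}^2\le2\|M-L_0-b'\|_{P,J}^2+\lambda B^2s^2\lesssim\gamma\omega s^2.$$

Here $L'$ is the truncated SVD on $P\times Q'$. Its singular vectors lie in the restricted feature spaces, so it extends to $\mathcal M$ with the same rank. Combining this bound with (12) proves (4), with $J\cap Q'$ in place of $J$.

At scale $s/2$, the mean of $\ell$ is $\lesssim\gamma\omega+K^{-2}$, hence at most $\omega$. Finally, $|b'|$ and $\|L'\|_{P,Q'}$ are at most $2(s_0-s)+s=2(s_0-s/2)$. This restores (3). ∎

### 6.8. Proof of Corollary 1

Run Algorithm 1 on the observations divided by $N$, with parameters $\varepsilon/2$ and $\delta=1/(4N)$. By the proof of Theorem 2, rescaling and rounding gives $L_0$ exactly on $(P\times J)\cup(I\times Q)$.

By the support condition, a vector in $\mathrm{col}(X)$ is determined by its values on $P$. Solving linear systems therefore gives all of any column indexed by $J$. Likewise it gives all of any row indexed by $I$.

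Choose $\lceil200r/\varepsilon\rceil$ random rows $A$ from $P$, and as many random columns $A'$ from $Q$. Since $I,J$ omit measure $\lesssim1/K$, we have $A\subseteq I$ and $A'\subseteq J$ with probability at least $0.98$.

Until the chosen rows span the row space of $L_0$, some nonzero vector $L_0w$ vanishes on all of them. It has more than $\varepsilon n/2$ nonzero coordinates in $P$, so the next row raises the rank with probability at least $\varepsilon/2$. By Markov's inequality, $A$ spans with probability at least $0.99$, and so does $A'$. On these events,

$$L_0=(L_0)_{\cdot A'}\,\big((L_0)_{AA'}\big)^{+}\,(L_0)_{A\cdot}.$$

This step uses no new observations. Repeat it $O(\log n)$ times and return the majority output. ∎
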